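# How Fast Can the Expected Iterate Converge? An Oracle Complexity Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic ADMM of Gao, Jiang and Zhang has error $O(1/\sqrt N)$ after $N$ gradient calls, and its zeroth-order variant has error $O(\sqrt{n/N})$ after $N$ function values. Jensen's inequality transfers these bounds to the expectation of the output. We ask how accurate that expectation can be for any method that never exceeds $N$ calls. For smooth convex sample functions and $N\gtrsim n\log N$, the answer is $\sqrt n/N$, up to the square root of a logarithm. In fixed dimension it is exactly of order $1/N$. The upper bound uses only function values, while the lower bound holds even when each call reveals a whole sample function. The hierarchy of oracles therefore collapses for the expected iterate. We also determine the trade-off between this accuracy and the variance of the output, and hence what can be gained by averaging independent runs.

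**Keywords:** stochastic convex optimization, oracle complexity, bias, zeroth-order method, one-shot averaging.

**Mathematics Subject Classification:** 90C15, 90C25, 90C56, 68Q25

## 1 Introduction

We study the two-block stochastic program

$$\min\ h(u)=f(x)+g(y)\quad\text{s.t.}\quad u=(x,y)\in\mathcal U:=\{(x,y)\in\mathcal X\times\mathcal Y: Ax+By=b\},\tag{1}$$

where $x\in\mathbf R^n$, the sets $\mathcal X,\mathcal Y$ are closed and convex, and $f(x)=\mathsf E F(x,\xi)$. Only the law of $F(\cdot,\xi)$ is unknown. We make three assumptions.

- The set $\mathcal U$ contains the origin and lies in the ball of radius $D$ about it.
- Each $F(\cdot,\xi)$ is convex with $L$-Lipschitz gradient, and $\mathsf E\|\nabla F(x,\xi)\|^2\le M^2$ for all $x$.
- The function $g$ is convex and $M_g$-Lipschitz.

Put $\kappa=\max\{1,LD/M,M_g/M\}$. With $h^*$ the optimal value, the error of a point is

$$\mathcal E(u)=\max\{h(u)-h^*,\ M\operatorname{dist}(u,\mathcal U)\}.$$

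This convex function controls both the objective gap and the residual $Ax+By-b$.

Gao, Jiang and Zhang [8] designed variants of the ADMM for (1) according to the information available about $f$. Their expected error is $O(1/\sqrt N)$ with $N$ noisy gradients (the **GraE** case) and $O(\sqrt{n/N})$ with $N$ noisy values (the **ValE** case). These orders are optimal in the standard models [12, 7]. After their Theorem 2.2, they pass from the random output $u$ to its mean $\hat u=\mathsf Eu$ by Jensen's inequality. The classical lower bounds, however, concern $\mathsf E\,\mathcal E(u)$ and say nothing about $\mathcal E(\hat u)$. How small can $\mathcal E(\hat u)$ be, and does it still depend on the type of oracle?

**Definition 1.1** *A method with* budget $N$ *draws independent samples $\xi$ and makes at most $N$ oracle calls on every run. A call returns $F(x,\xi)$ for a* **ValE** *method, $\nabla F(x,\xi)$ for a* **GraE** *method, and the whole function $F(\cdot,\xi)$ for a* full-information *method. A sample may be used in several calls. The method has* spread at most $V\in[0,\infty]$ *if, on every instance, its output $u$ is integrable and $\mathsf E\|u\|^2\le e^{2V}D^2$.*

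The output need not be feasible. Let

$$\ell=14\,n\log(10\kappa N).$$

We prove that for $N\ge48\ell$, and for each of the three oracles,

$$c\,MD\,\frac{\sqrt n}{N}\ \le\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathcal E(\hat u)\ \le\ C\,MD\,\frac{\min\{\sqrt\ell,\ n\}}{N}.\tag{2}$$

Here and below, $c$ and $C$ are positive absolute constants. Table 1 also shows the dependence on the spread.

| | **ValE** | **GraE** | Full information |
|---|---|---|---|
| Bound on $\mathcal E(\hat u)$ from [8] | $\sqrt{n/N}$ | $1/\sqrt N$ | $1/\sqrt N$ |
| Minimax, spread $V\in[48\ell,N]$ | $\sqrt{n/(NV)}$ | $\sqrt{n/(NV)}$ | $\sqrt{n/(NV)}$ |
| Minimax, any spread | $\sqrt n/N$ | $\sqrt n/N$ | $\sqrt n/N$ |

Table 1: Error of the expected iterate for $N\ge48\ell$. The last two rows hold up to a factor $O(\sqrt{\log(\kappa N)})$.

The point $\hat u$ is the limit of the average of many independent runs, and it has been studied for that reason. Zhang, Duchi and Wainwright [20] show that empirical minimizers have bias $O(1/N)$ under strong convexity and higher smoothness at an interior solution. Shamir, Srebro and Zhang [16] show that averaging empirical minimizers can fail to help. Multilevel estimators [3, 1] achieve very small bias at small *expected* cost, but in terms of their worst-case cost $N$ their guarantee on the bias remains $O(1/\sqrt N)$.

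The closest rates we know come from quantum algorithms. Their expected outputs are polynomials of low degree in the input [2], just as $\hat u$ is a polynomial of degree $N$ in the law of $\xi$. The rate $\sqrt n/N$ appears there for mean estimation [6]. For convex optimization, the best quantum upper bound we know is $\tilde O(n/N)$ with gradient access [11], against a lower bound of order $\sqrt n/N$ [17]. Our results concern the classical model of Definition 1.1.

Our method reproduces, in expectation, the solution of a sample problem with about $N^2/\ell$ samples. Several ingredients are borrowed:

- the stability of regularized sample problems [15];
- the Jacobian formula for the density of a minimizer [18, 5];
- extrapolation in the sample size [9, 13], and the use of complex analysis to analyze such estimators [14];
- for the lower bound, moment matching [10] and codes of large dual distance [4].

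The main new step is Proposition 2.4. It estimates the characteristic function of a sum of about $S$ independent variables, with bias $O(e^{-\ell})$, from only $O(\sqrt{S\ell})$ of them, whatever their distribution.

Section 2 presents the method and its analysis. Section 3 proves the lower bound, and Section 4 treats the averaging of independent runs. Two technical proofs are given in the appendix. In all proofs we scale the problem so that $M=D=1$. Then $f$ is $1$-Lipschitz and $\mathcal E$ is $2\kappa$-Lipschitz.

## 2 The Extrapolated Zeroth-Order Method

### 2.1 Preliminaries and Notations

Assume $n\le N$ and put $Q=(10\kappa N)^2$, so that $e^\ell=Q^{7n}$. The method has two main parameters $\alpha$ and $S$, which satisfy

$$1/N\le\alpha\le1,\qquad 1/\alpha\le S\le N^2.\tag{3}$$

Let $z\in\mathbf R^n$ have the density

$$\phi(z)=\prod_{i=1}^n\frac{3\sqrt n}{2\pi}\left(\frac{\sin(\sqrt n z_i)}{\sqrt n z_i}\right)^4=\phi(0)\,\mathsf E_t\, e^{\mathrm i t^\top z}.\tag{4}$$

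Here the $t_i/\sqrt n$ are independent, and each is a sum of four independent uniform variables on $[-1,1]$. Thus $\|t\|\le4n$, $\phi(0)\le n^{n/2}$, $\mathsf Ez=0$ and $\mathsf E\|z\|^2=3/4$.

Let $J$ be Poisson with mean $S$, and define

$$u_S=(x_S,y_S)=\arg\min_{u\in\mathcal U}\ \frac1S\sum_{j=1}^JF(x,\xi_j)+g(y)+\frac\alpha2\|u-(z,0)\|^2.\tag{5}$$

This problem may involve far more than $N$ samples, and the method never solves it.

**Lemma 2.1** *We have $\mathcal E(\mathsf Eu_S)\le\alpha+1/(\alpha S)$.*

*Proof.* Add one independent sample $\xi$ to (5), and let $u'=(x',y')$ be the new solution. Strong convexity of both problems and convexity of $F$ give

$$\alpha S\|u_S-u'\|^2\le F(x_S,\xi)-F(x',\xi)\le\|\nabla F(x_S,\xi)\|\,\|u_S-u'\|.$$

Hence $\mathsf E[F(x_S,\xi)-F(x',\xi)]\le1/(\alpha S)$. Exchangeability and the identity $j\mathsf P(J=j)=S\,\mathsf P(J=j-1)$ give

$$\mathsf E\,\frac1S\sum_{j=1}^JF(x_S,\xi_j)=\mathsf EF(x',\xi)\ge\mathsf Ef(x_S)-\frac1{\alpha S}.$$

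Comparing $u_S$ in (5) with a solution of (1) yields $\mathsf Eh(u_S)\le h^*+\alpha+1/(\alpha S)$. Since $\mathsf Eu_S\in\mathcal U$, Jensen's inequality completes the proof. □

Define the nonexpansive proximal map

$$T(v)=(T_x(v),T_y(v))=\arg\min_{u\in\mathcal U}\ g(y)+\frac\alpha2\|u-(v,0)\|^2,\qquad v\in\mathbf R^n.$$

It involves only known data. Put $a(v,\xi)=\nabla F(T_x(v),\xi)/(\alpha S)$. Given $v$, $t$, unit vectors $\omega^1,\dots,\omega^n$ and $\mu>0$, set

$$Z(\xi)=e^{\mathrm it^\top a(v,\xi)},\qquad d_i(\xi)=\frac{a_i(v+\mu\omega^i,\xi)-a_i(v,\xi)}{\mu},\qquad \Phi=e^{S(\mathsf E_\xi Z(\xi)-1)}.\tag{6}$$

A *pattern* $(I_0,\mathcal P)$ consists of a subset $I_0\subseteq\{1,\dots,n\}$ and a partition $\mathcal P$ of its complement. The number $m_n$ of patterns is at most $(n+1)^n$. Given a pattern and one sample $\xi_I$ for each $I\in\mathcal P$, define

$$W=(2Q^2n)^n\,m_n\,\phi(0)\,\chi(v)\,e^{\mathrm it^\top v}\det(\omega^1,\dots,\omega^n)\prod_{i\in I_0}\omega^i_i\prod_{I\in\mathcal P}\Big(S\,Z(\xi_I)\prod_{i\in I}d_i(\xi_I)\Big),\tag{7}$$

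where $\chi(v)=\max\{0,1-\|v\|/Q^2\}$.

> **The Extrapolated Zeroth-Order Method**
>
> In (6), replace each directional derivative $w^\top\nabla F(x,\xi)$ by $[F(x+\tau w,\xi)-F(x,\xi)]/\tau$.
>
> 1. Independently draw $v$ uniformly from $[-Q^2,Q^2]^n$, $t$ as in (4), $\omega^1,\dots,\omega^n$ uniformly from the unit sphere, and a uniform pattern.
> 2. Draw independent samples $\xi_I$ and compute $W$.
> 3. Using fresh samples, compute an estimate $\hat\Phi$ of $\Phi$ by Proposition 2.4.
> 4. Output $u=\operatorname{Re}(W\hat\Phi)\,T(v)$.

One evaluation of $Z$ costs two function values, and one evaluation of $d_i$ costs four. Step 2 therefore makes at most $6n$ calls.

### 2.2 The Complexity of the Method

**Theorem 2.2** *Suppose that $\min\{N,V\}\ge48\ell$.*

*(a) The parameters can be chosen so that the method has budget $N$, spread at most $V$, and*

$$\mathcal E(\hat u)\le51\,MD\sqrt{\frac{\ell}{N\min\{N,V\}}}.$$

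*(b) If $V\ge N$, they can also be chosen so that the method has budget $N$, spread at most $V$, and $\mathcal E(\hat u)\le481\,MD\,n/N$.*

The proof rests on two propositions. The first shows that the method would essentially reproduce $\mathsf Eu_S$ if $\Phi$ were known. It is proved in the appendix.

**Proposition 2.3** *There are $\mu,\tau>0$, depending only on $n,N,\kappa$, such that under (3),*

$$|W|\le Q^{5n}\qquad\text{and}\qquad\big\|\mathsf E[W\Phi\,T(v)]-\mathsf Eu_S\big\|\le1/Q.$$

Since $W$ is exponentially large, $\Phi$ must be estimated with exponentially small bias.

**Proposition 2.4** *Let $Z$ be a complex random variable with $|Z|\le1$. Let $K,r>0$, $S=rK$ and $\Phi=e^{S(\mathsf EZ-1)}$. In each case below there is an estimator $\hat\Phi$, not depending on the law of $Z$, that uses at most $3K$ independent copies of $Z$.*

*(a) If $r\ge2$ and $2\ell r\le K$, then $|\hat\Phi|\le e^{2\ell(r-1)}$ and $|\mathsf E\hat\Phi-\Phi|\le2e^{-\ell}$.*

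*(b) If $\mathsf E|Z-1|^2\le(10r)^{-2}$, then $\mathsf E|\hat\Phi|^2\le e^{2K}$ and $|\mathsf E\hat\Phi-\Phi|\le e^{-K}$.*

*Proof.* Let $J'$ be Poisson with mean $K$. If $J'>3K$, both estimators return zero without drawing any copy of $Z$. We will use

$$\mathsf E\big[1.1^{J'}\mathbf 1_{J'>3K}\big]\le e^{-3K}\,\mathsf E(1.1e)^{J'}=e^{(1.1e-4)K}\le e^{-K}.\tag{8}$$

Part (a). For $\operatorname{Re}s>0$, define

$$\psi_s(Z)=-\frac{2S}{w},\qquad w=s+\frac{1+Z}{1-Z},$$

with $\psi_s(1)=0$. Since $|Z|\le1$, we have $\operatorname{Re}w\ge\operatorname{Re}s$. Thus $\operatorname{Re}\psi_s\le0$ and $|\psi_s|\le2S/\operatorname{Re}s$. It follows that

$$H(s)=\exp\big(\mathsf E\psi_s(Z)\big)$$

is holomorphic on the right half-plane, with $|H|\le1$. Moreover $\psi_1(Z)=S(Z-1)$, so $H(1)=\Phi$.

On the line $\operatorname{Re}s=r$, the function $H$ has a bounded unbiased estimator:

$$H(s)=\mathsf E\prod_{j=1}^{J'}\Big(1+\frac{\psi_s(Z_j)}K\Big),\qquad\Big|1+\frac{\psi_s}K\Big|=\Big|\frac{w-2r}{w}\Big|\le1.\tag{9}$$

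To pass from this line to the point $s=1$, let $G(s)=H(s)e^{2\ell(s-1)}/(s(s-1))$. In the strip $\frac12\le\operatorname{Re}s\le r$, this function decays like $|s|^{-2}$, and its only pole is at $1$. The residue theorem gives

$$\Phi=\frac1{2\pi}\int_{\mathbf R}G(r+\mathrm i\eta)\,d\eta-\frac1{2\pi}\int_{\mathbf R}G(\tfrac12+\mathrm i\eta)\,d\eta.\tag{10}$$

The last term has modulus at most $\frac{e^{-\ell}}{2\pi}\int(\frac14+\eta^2)^{-1}d\eta=e^{-\ell}$.

Now draw $\eta$ from the standard Cauchy distribution, put $s=r+\mathrm i\eta$, and define

$$\hat\Phi=\frac{(1+\eta^2)\,e^{2\ell(s-1)}}{2s(s-1)}\ \mathbf 1_{J'\le3K}\prod_{j=1}^{J'}\Big(1+\frac{\psi_s(Z_j)}K\Big).$$

Since $r\ge2$, we have $|s(s-1)|\ge1+\eta^2$. By (9), this expression is therefore bounded by $e^{2\ell(r-1)}$, with or without the indicator. Without the indicator, its mean is the first term of (10). By (8), the indicator changes the mean by at most $e^{2\ell(r-1)-K}\le e^{-\ell}$.

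Part (b). Take $\hat\Phi=\mathbf 1_{J'\le3K}\prod_{j\le J'}(1+r(Z_j-1))$. Without the indicator its mean is $\Phi$. Each factor has $L^2$ norm at most $1.1$. Hence $\mathsf E|\hat\Phi|^2\le1.21^{3K}\le e^{2K}$, and (8) bounds the bias. □

**Proof of Theorem 2.2**

Take $K=N/12$. The method makes at most $6n+6K\le N$ calls. Apply Proposition 2.4 conditionally on Steps 1 and 2. If the conditional bias of $\hat\Phi$ is at most $2e^{-\ell}$, then Proposition 2.3 gives

$$\|\hat u-\mathsf Eu_S\|\le Q^{-1}+2Q^{5n}e^{-\ell}\le2/Q.$$

By Lemma 2.1 and the Lipschitz continuity of $\mathcal E$,

$$\mathcal E(\hat u)\le\alpha+\frac1{\alpha S}+\frac1{25N^2}.\tag{11}$$

For (a), choose

$$r=\frac{\min\{N,V\}}{24\ell},\qquad S=rK=\frac{N\min\{N,V\}}{288\,\ell},\qquad\alpha=S^{-1/2}.$$

Then (3) holds, $r\ge2$, and $2\ell r\le K$. Proposition 2.4(a) applies, and $\|u\|\le Q^{5n}e^{2\ell(r-1)}\le e^{2\ell r}\le e^V$. The right side of (11) is at most $3/\sqrt S$, which proves the bound.

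For (b), choose $S=N^2$ and $\alpha=40n/K=480n/N$. These satisfy (3). The difference quotient of $F$ in direction $t$ has $L^2$ norm at most $\|t\|\le4n$. Hence $Z-1$ has $L^2$ norm at most $4n/(\alpha S)=K/(10S)$, and Proposition 2.4(b) applies. The bias is at most $e^{-K}\le e^{-\ell}$, and $\mathsf E\|u\|^2\le e^{2\ell+2K}\le e^{2N}$. Now (11) gives the bound. □

The method uses function values only to approximate directional derivatives. The theorem therefore also holds for **GraE** methods, which obtain these derivatives exactly.

## 3 The Lower Bound

The next result uses only bounded linear sample functions, so it also applies under the assumptions of [8].

**Theorem 3.1** *Let $n,N\ge1$ and $V\in[0,\infty]$. Every full-information method with budget $N$ and spread at most $V$ has an instance on which*

$$\mathcal E(\hat u)\ge c\,MD\sqrt{\frac{\min\{n,N\}}{N\min\{N,\,n+V\}}}.$$

We need two standard constructions, which are verified in the appendix.

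**Lemma 3.2** *(a) For $d\ge100$, there is a set $\mathcal C\subseteq\{\pm1\}^d$ with $|\mathcal C|\le2^{d/2}$ such that every polynomial of degree at most $d/20$ has the same average on $\mathcal C$ as on $\{\pm1\}^d$.*

*(b) Let $k\ge1$ be an integer and $\delta=10^{-4}/(2k)$. There is a probability measure $\nu$ on $[-1,1]$ with $\nu(\{\delta\})\ge1-10^{-4}$ whose odd moments of order at most $k$ vanish.*

**Proof of Theorem 3.1**

*The instances.* Let $d=\min\{n,N\}$. Take $\mathcal C$ from Lemma 3.2(a) if $d\ge100$, and $\mathcal C=\{\pm1\}^d$ otherwise. Let $\mathcal K$ be the convex hull of all sign vectors within Hamming distance $d/100$ of $\mathcal C$. It contains the average of $\mathcal C$, which is $0$. Set

$$\mathcal X=d^{-1/2}\mathcal K\times\{0\}^{n-d},\qquad\mathcal Y=\{0\},$$

and let $g$, $A$, $B$ and $b$ be zero.

For $\beta\in[-1,1]^d$, a sample is $\xi=(j,\sigma)$. Here $j$ is uniform on $\{1,\dots,d\}$, and $\sigma=\pm1$ has conditional mean $\beta_j$. Put $F(x,\xi)=-\sigma x_j$, so that $f(x)=-d^{-1}\sum_j\beta_jx_j$.

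Suppose that $\mathcal E(\hat u)\le\epsilon$ for every $\beta$. Let $p(\beta)$ consist of the first $d$ coordinates of $\sqrt d\,\mathsf E_\beta x$, and let $\tilde p(\beta)$ be its projection onto $\mathcal K$. Then

$$\|p-\tilde p\|\le\epsilon\sqrt d,\qquad\max_{w\in\mathcal K}\beta^\top w-\beta^\top\tilde p\le2\epsilon d^{3/2}.\tag{12}$$

*Reduction to low degree.* We may assume that the method receives exactly $N$ samples. A change of measure gives

$$\mathsf E_\beta x=\mathsf E_0\Big[x\prod_{i=1}^N(1+\sigma_i\beta_{j_i})\Big].$$

Thus $p$ is a polynomial of degree at most $N$. Put

$$q=\min\{N,\lceil n+V\rceil\}\ge d,\qquad\gamma=e^{-6}\sqrt{q/N},$$

and let $p_{\le q}$ consist of the terms of $p$ of degree at most $q$.

Suppose $\|\beta\|_\infty\le\gamma$. By orthogonality, the homogeneous part of degree $l$ of the product above has second moment at most $\binom Nl\gamma^{2l}$ under $\mathsf E_0$. For $l>q$, this is at most $e^{-11l}$. If $q<N$, then $q\ge V$, and the Cauchy–Schwarz inequality gives $\|p-p_{\le q}\|\le\sqrt d\,e^V\sum_{l>q}e^{-11l/2}$. Therefore

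$$\|p(\beta)-p_{\le q}(\beta)\|\le0.005\sqrt d\qquad\text{whenever }\|\beta\|_\infty\le\gamma.\tag{13}$$

If $q=N$, then (13) holds trivially.

Take $\nu$ and $\delta$ from Lemma 3.2(b) with $k=\lceil100q/d\rceil$. Draw a sign vector $s$ uniformly from $\mathcal C$, draw $\theta_1,\dots,\theta_d$ independently from $\nu$, and set $\beta_j=\gamma s_j\theta_j$. We bound $\mathsf E\,s^\top\tilde p(\beta)$ from both sides.

*The correlation cannot be large.* After averaging over $\theta$, a monomial in $\beta$ vanishes unless each of its odd exponents exceeds $k$. Since $s_j^2=1$, the map $s\mapsto\mathsf E_\theta\,p_{\le q}(\beta)$ is a polynomial on $\{\pm1\}^d$ of degree less than $q/k\le d/100$.

If $d<100$, this polynomial is constant, so $\mathsf E\,s^\top p_{\le q}(\beta)=0$.

If $d\ge100$, then $s^\top\mathsf E_\theta\,p_{\le q}(\beta)$ has degree at most $d/20$. Its average is therefore unchanged when $s$ is uniform on the whole cube. For such $s$, the sub-Gaussian maximal inequality gives

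$$\mathsf E\max_{w\in\mathcal K}s^\top w\le\sqrt{2d\log|\mathcal C|}+d/50\le0.853\,d.$$

By (12) and (13), replacing $p_{\le q}$ by $\tilde p$ changes either average by at most $(0.005+\epsilon)d$. So in both cases, for $s$ uniform on $\mathcal C$,

$$\mathsf E\,s^\top\tilde p(\beta)\le(0.863+2\epsilon)\,d.\tag{14}$$

*Accuracy forces the correlation to be large.* By Markov's inequality, with probability at least $0.99$ there are at most $d/100$ indices with $\theta_j\ne\delta$. On this event a sign vector of $\beta$ belongs to $\mathcal K$, so the maximum in (12) equals $\|\beta\|_1$. Every term $|\beta_j|-\beta_j\tilde p_j$ is nonnegative, and hence

$$\gamma\delta\sum_{j:\,\theta_j=\delta}(1-s_j\tilde p_j)\le2\epsilon d^{3/2}.$$

For the remaining indices, and outside the event, we use $1-s_j\tilde p_j\le2$. This gives

$$\mathsf E\,s^\top\tilde p(\beta)\ge\Big(0.96-\frac{2\epsilon\sqrt d}{\gamma\delta}\Big)d.\tag{15}$$

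Together, (14) and (15) imply $\epsilon\ge\gamma\delta/(50\sqrt d)$. Since $k\le101q/d$, we obtain $\epsilon\ge c\sqrt{d/(Nq)}$. Finally, $q\le2\min\{N,n+V\}$. □

Theorems 2.2 and 3.1 prove (2) and the last two rows of Table 1. They also show when the rate obtained from Jensen's inequality is optimal: if $n\ge N$ or $V=O(n)$, no method improves on the order $1/\sqrt N$. Exponentially large outputs are thus necessary for any improvement, and the method of Section 2 is not intended for practical use.

When $\min\{N,V\}<48\ell$, the usual $O(MD/\sqrt N)$ bound for gradient methods [19] matches Theorem 3.1 up to $O(\sqrt{\log(10\kappa N)})$. The **GraE** rate is therefore determined, up to that factor, for all $n$, $N$ and $V$. We leave open the **ValE** rate in this range, and whether the logarithm is needed as $n$ grows.

## 4 Averaging Independent Runs

Let $\bar u$ be the average of the outputs of $R$ independent runs of one method with budget $N$. Let $\mathcal E_R^*$ be the minimax value of $(\mathsf E\,\mathcal E(\bar u)^2)^{1/2}$, for any one of the three oracles.

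**Corollary 4.1** *For all $n,N,R\ge1$,*

$$\mathcal E^*_R\ge c\,MD\sqrt{\frac{\min\{n,N\}}{N\min\{N,\,n+\log R\}}}.$$

*If $\min\{N,\log R\}\ge192\ell$, then*

$$\mathcal E_R^*\le C\,MD\sqrt{\frac{\ell}{N\min\{N,\log R\}}}.$$

*Proof.* Suppose a method achieves root-mean-square error $\epsilon\le1$ on every instance. Since $\|\bar u\|\le1+\mathcal E(\bar u)$, independence gives $\mathsf E\|u\|^2\le R\,\mathsf E\|\bar u\|^2\le4R$. Jensen's inequality gives $\mathcal E(\hat u)\le\epsilon$. The lower bound now follows from Theorem 3.1 with $V=\frac12\log(4R)$.

For the upper bound, use Theorem 2.2(a) with $V=\frac14\log R$. Then $\mathsf E\|\bar u-\hat u\|^2\le e^{-2V}$. Replacing $\hat u$ by $\bar u$ adds at most $2\kappa e^{-V}\le1/N$ to the error. □

In particular, averaging $e^{O(n)}$ runs cannot improve on the worst-case order $1/\sqrt N$, whatever bias correction each run applies. Beyond that threshold the gain is $\sqrt{(\log R)/n}$, up to the logarithmic factor above, until the error reaches $\sqrt n/N$.

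## 5 Appendix

### 5.1 Proof of Proposition 2.3

We use a quantitative form of the classical weak continuity of Jacobians.

**Lemma 5.1** *Let $\Theta,\Theta':\mathbf R^n\to\mathbf R^n$ be $\Lambda$-Lipschitz, and let $\zeta$ be a real Lipschitz function with compact support. Then*

$$\Big|\int\zeta\,(\det\nabla\Theta-\det\nabla\Theta')\Big|\le n\Lambda^{n-1}\|\Theta-\Theta'\|_\infty\int\|\nabla\zeta\|.$$

*Proof.* For smooth maps, replace the components of $\Theta$ by those of $\Theta'$ one at a time. The $i$-th difference of determinants is $\nabla(\Theta_i-\Theta_i')^\top w$, where $w$ is a row of cofactors. This row is divergence free by Piola's identity, and $\|w\|\le\Lambda^{n-1}$ by Hadamard's inequality. Integration by parts gives the bound. The general case follows by mollification and dominated convergence. □

**Proof of Proposition 2.3**

Until the last step, the derivatives in (6) are exact.

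*Change of variables.* Fix the samples in (5), and define

$$\Theta(v)=v+\sum_{j=1}^Ja(v,\xi_j).$$

Since $\alpha S\ge1$, this map is Lipschitz with constant $\Lambda=1+\kappa J$. The optimality condition of (5) reads

$$u_S=T(v_S),\qquad v_S=z-\frac1{\alpha S}\sum_{j=1}^J\nabla F(x_S,\xi_j).$$

Thus $\Theta(v_S)=z$. Conversely, if $\Theta(v)=z$, then $T(v)$ satisfies the optimality condition, so $T(v)=u_S$ and $v=v_S$. Hence $\Theta$ is a bijection. It stays at bounded distance from the identity, so its degree is one and $\det\nabla\Theta\ge0$ almost everywhere. The area formula gives

$$\mathsf E_z[\chi(v_S)u_S]=\int\chi(v)\,T(v)\,\phi(\Theta(v))\det\nabla\Theta(v)\,dv.\tag{16}$$

Since $\|\nabla F(x_S,\xi)\|\le\|\nabla F(0,\xi)\|+\kappa$, we have $\mathsf E\|v_S\|\le1+(1+\kappa)/\alpha\le3\kappa N$. The expectation of (16) therefore differs from $\mathsf Eu_S$ by at most $3\kappa N/Q^2\le1/(3Q)$.

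*Smoothing the determinant.* Let $\Theta^\mu(v)$ be the average of $\Theta$ over the ball of radius $\mu$ about $v$. This map is $\Lambda$-Lipschitz and lies within $\Lambda\mu$ of $\Theta$. The function $\chi\,T\,\phi(\Theta)$ is supported in $[-Q^2,Q^2]^n$ and has Lipschitz constant at most $\phi(0)(2+4n\Lambda)$. Apply Lemma 5.1 to its inner product with each unit vector. Replacing $\det\nabla\Theta$ by $\det\nabla\Theta^\mu$ then changes (16) by at most

$$\mu\,n\Lambda^n(2Q^2)^n\phi(0)(2+4n\Lambda).$$

As $J$ is Poisson with mean at most $N^2$, we can choose $\mu=\mu(n,N,\kappa)$ so that this quantity has expectation at most $1/(3Q)$.

The ball-smoothing identity [8, Lemma 4.1(a)] holds for Lipschitz functions by the divergence theorem. It states that

$$\nabla\Theta_i^\mu(v)=\frac n\mu\,\mathsf E\big[(\Theta_i(v+\mu\omega^i)-\Theta_i(v))\,\omega^i\big].$$

The $\omega^i$ are independent and the determinant is multilinear, so

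$$\det\nabla\Theta^\mu(v)=n^n\,\mathsf E_\omega\Big[\det(\omega^1,\dots,\omega^n)\prod_{i=1}^n\Big(\omega^i_i+\sum_{j=1}^Jd_i(\xi_j)\Big)\Big].\tag{17}$$

Also, by (4),

$$\phi(\Theta(v))=\phi(0)\,\mathsf E_t\Big[e^{\mathrm it^\top v}\prod_{j=1}^JZ(\xi_j)\Big].\tag{18}$$

*Averaging over the samples.* We have $|Z|=1$ and $|d_i|\le\kappa$. For $\lambda\in\mathbf R^n$, the Poisson generating function gives

$$\mathsf E\prod_{j=1}^JZ(\xi_j)e^{\sum_i\lambda_id_i(\xi_j)}=\exp\Big(S\,\mathsf E_\xi\big[Ze^{\sum_i\lambda_id_i}\big]-S\Big).$$

Multiply by $e^{\sum_i\lambda_i\omega_i^i}$ and differentiate once in each $\lambda_i$ at zero. The result is

$$\mathsf E\Big[\prod_{j=1}^JZ(\xi_j)\prod_{i=1}^n\Big(\omega_i^i+\sum_{j=1}^Jd_i(\xi_j)\Big)\Big]=\Phi\sum_{(I_0,\mathcal P)}\ \prod_{i\in I_0}\omega_i^i\prod_{I\in\mathcal P}S\,\mathsf E_\xi\Big[Z\prod_{i\in I}d_i\Big].\tag{19}$$

Insert (17) and (18) into the smoothed version of (16), and take expectations using (19). Fubini's theorem applies because the integrands are bounded by a polynomial in $J$. By (7), the outcome is exactly $\mathsf E[W\Phi\,T(v)]$.

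*Finite differences.* Passing to difference quotients keeps $|Z|=1$. It changes $Z$ by at most $8\kappa n^2\tau$, changes $\Phi$ by at most $8S\kappa n^2\tau$, and changes each $d_i$ by at most $\kappa\tau/\mu$. For $\tau\le\mu$ we therefore have $|d_i|\le2\kappa$, and

$$|W|\le\big(2Q^2n\cdot(n+1)\cdot\sqrt n\cdot2\kappa S\big)^n\le Q^{5n}.$$

All factors of $W\Phi$ are uniformly bounded and converge uniformly as $\tau\to0$. Hence some $\tau=\tau(n,N,\kappa)\le\mu$ changes $W\Phi$ by at most $1/(3Q)$. The three errors add up to at most $1/Q$. □

### 5.2 Proof of Lemma 3.2

For (a), let $\mathcal C$ be the multiplicative subgroup generated by $\lfloor d/2\rfloor$ independent uniform sign vectors. A nonconstant multilinear monomial is identically $1$ on $\mathcal C$ with probability $2^{-\lfloor d/2\rfloor}$. Otherwise its average on $\mathcal C$ is zero. There are at most $(20e)^{d/20}\le2^{0.29d}$ such monomials of degree at most $d/20$, so a union bound proves the claim.

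For (b), Bernstein's inequality gives

$$|P(\delta)|\le2k\delta\max_{[-1,1]}|P|$$

for every odd polynomial $P$ of degree at most $k$. By the Hahn–Banach and Riesz theorems, the functional $P\mapsto-P(\delta)$ on these polynomials is represented by a signed measure on $[-1,1]$ of total variation at most $10^{-4}$. Reflect its negative part about the origin and reverse the sign of that part. This gives a positive measure with the same integrals of odd functions. Add a unit mass at $\delta$ and normalize. □
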